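# A Short Proof of the Single Letter Criterion for Feedback Capacity of Channels with Unit Output Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider finite alphabet channels whose only memory is the previous output, with the initial state known to the encoder and the decoder. Kourtellaris, Charalambous and Tzortzis gave conditions under which the finite horizon maximization of directed information splits into single letter problems. We derive their theorem from one two-sided bound on the value function, without dynamic programming. The argument covers time-varying channels and Lagrangian transmission costs. Sufficiency and the time-invariant equivalence are obtained in full. The time-varying converse is false as printed, and we prove it in corrected form. For the Binary State Symmetric Channel (BSSC), we recover the feedback capacity with and without cost. We also give a short proof of the theorem of Permuter, Asnani and Weissman that, with no cost constraint, feedback does not increase the capacity of this channel.

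## I. Introduction

A discrete memoryless channel has capacity $C=\max I(A;B)$, and feedback does not change this value [2]. For a channel with memory, the corresponding problem is to maximize directed information [3] over all input distributions with feedback:

$$C^{FB}_{A^n\to B^n}=\sup\sum_{i=0}^n I(A^i;B_i|B^{i-1}). \tag{1}$$

An input now both carries information and affects later uses of the channel, so the terms of (1) usually cannot be maximized separately.

Kourtellaris, Charalambous and Tzortzis [1] studied channels with Unit Memory on the previous Channel Output (UMCO). They call problem (1) *non-nested* when it does separate. Their main theorem [1, Theorem III.2] relates this property to value functions that do not depend on the state. For a time-invariant channel with such value functions, it gives

$$C^{FB}_{A^n\to B^n}=(n+1)\max I(A_0;B_0|B_{-1}=b)\quad\text{for every initial state } b. \tag{2}$$

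Our objective is to prove this theorem directly.

### A. Main Results and Methodology

First, we treat finite alphabet UMCO channels. Let $C_i(b)$ be the capacity of the single channel use at time $i$ in state $b$. No input distribution earns more than its own expectation of $\sum_i C_i(B_{i-1})$, and the one that maximizes each letter separately earns exactly its expectation. When the $C_i$ do not depend on the state, all these expectations agree. Reading this observation backwards from the terminal time also gives the converse (Theorem III.1).

We obtain the sufficiency in part (a) of [1, Theorem III.2], both directions of part (b), and their analogues with cost. The necessity in part (a) needs a correction, because the non-nested identity appears in [1] in two forms.

- The statewise form forces constant value functions at times $1,\dots,n$, but not at time $0$.
- The averaged form need not force constancy at any time. Theorem III.2 gives the exact condition for it to hold under all Markov inputs.

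Second, we apply the theorem to the BSSC. Theorem IV.1 gives its feedback capacity. Theorem IV.2 shows that, with no cost constraint and a known initial state, the same value is attained without feedback at every block length.

### B. Relation to the Literature

The proof in [1] rests on the information structure theorem of [4], a dynamic programming recursion, and the sequential Kuhn–Tucker theorem of [5]. We know of no other proof of the general statement. Here a short reduction replaces the first ingredient, and the other two are not needed. The memoryless Kuhn–Tucker conditions [6] enter Theorem III.1 only to put its conclusion in the language of [1].

Our upper bound is the classical converse for feedback, which Permuter, Asnani and Weissman [7, Lemma 4] applied to a binary UMCO channel. The reduction to Markov inputs is the device of Derman and Strauch [8]. Such inputs were studied for this class of channels by Chen and Berger [9]. The capacity formulas of [9] and [10] give the limiting rate of time-invariant channels under connectivity assumptions, whereas the theorem considered here concerns every finite horizon and allows time variation.

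The BSSC is the POST$(a,b)$ channel of [7], and Theorem IV.2 is due to that paper. So is the plan of its proof: invert the channel recursively, and keep the ratio of two input probabilities bounded. In [7], the existence of a suitable bound is reduced to conditions on the channel parameters, which are then verified separately. Our contribution is a normalization that yields one explicit bound for all parameters, from the inequalities between the geometric, identric and arithmetic means [11]. Zhang, Chen and Wang [12] follow the plan of [7] for surjective channels close to memoryless ones, a class that does not contain every BSSC.

Section II gives the two-sided bound, Section III the main theorem, and Section IV the application to the BSSC. The infinite horizon equations and error exponents of [1] are separate results and are not discussed.

## II. Formulation & Preliminary Results

### A. Notation and Definitions

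All alphabets are finite and logarithms have base 2. Capacities are information capacities, as in (1), and the initial state is known at both ends. The channel is

$$\mathbf P(B_i=y\mid A^i,B^{i-1})=P_i(y|B_{i-1},A_i),\qquad i=0,\dots,n.$$

Fix costs $\gamma_i(a,b)\in[0,\infty)$ and a multiplier $s\ge0$. The problem without cost is the case $s=0$. With the channel started from $B_{t-1}=b$, the value function is

$$V_t(b)=\sup\sum_{i=t}^n\Big[I(A_t^i;B_i|B_{t-1}^{i-1})-s\,\mathbf E\,\gamma_i(A_i,B_{i-1})\Big], \tag{3}$$

where the supremum is over all kernels for $A_i$ given $(A_t^{i-1},B_{t-1}^{i-1})$. An input distribution is *Markov* if these kernels have the form $\pi_i(a|B_{i-1})$. We write $\mathbf E^\pi_{t,b}$ for the resulting expectation.

For a distribution $p$ on the inputs at time $i$, let $q(y)=\sum_a p(a)P_i(y|b,a)$, and put

$$d_i(a,b,p)=D\big(P_i(\cdot|b,a)\,\|\,q\big)-s\gamma_i(a,b),$$

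$$r_i(b,p)=\sum_{a:\,p(a)>0}p(a)\,d_i(a,b,p),\qquad C_i(b)=\max_p r_i(b,p).$$

Thus $r_i$ is the mutual information of one channel use, less its weighted cost. Choose a maximizer $\pi_i^*(\cdot|b)$ for each $i$ and $b$. For Markov $\pi$, define

$$G_t^\pi(b)=\mathbf E^\pi_{t,b}\sum_{i=t}^n C_i(B_{i-1}).$$

The word *constant* always means independent of the state. A constant may depend on time.

### B. A Two-Sided Bound

**Lemma II.1** (Bounds on the value function). *For all $t$ and $b$,*

$$V_t(b)=\max_{\pi\ \mathrm{Markov}}\ \mathbf E^\pi_{t,b}\sum_{i=t}^n r_i\big(B_{i-1},\pi_i(\cdot|B_{i-1})\big), \tag{4}$$

*and consequently*

$$G_t^{\pi^*}(b)\le V_t(b)\le\max_{\pi\ \mathrm{Markov}}G_t^\pi(b). \tag{5}$$

*Proof.* Conditioning reduces entropy, so

$$I(A_t^i;B_i|B_{t-1}^{i-1})=H(B_i|B_{t-1}^{i-1})-H(B_i|B_{i-1},A_i)\le I(A_i;B_i|B_{i-1}). \tag{6}$$

Equality holds for Markov inputs, since their outputs form a Markov chain.

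The right side of (6) and the expected cost depend only on the law of $(B_{i-1},A_i)$. By induction on $i$, these laws are unchanged when the input distribution is replaced by the Markov one $\pi_i=\mathbf P_{A_i|B_{i-1}}$, defined arbitrarily at states of probability zero. This proves (4), with the maximum attained by compactness.

Finally, $r_i\le C_i$, with equality under $\pi^*$. This gives (5). ∎

The right side of (4) is the definition of the value function used in [1].

### C. The Memoryless Optimality Conditions

The next lemma is [6, Theorem 4.5.1] with a linear cost.

**Lemma II.2** (One channel use). *Fix $i$, $b$, $p$ and a real number $K$. Then $r_i(b,p)=C_i(b)=K$ if and only if $d_i(a,b,p)\le K$ for every $a$, with equality whenever $p(a)>0$.*

*Proof.* Omit $i$ and $b$. If the inequalities hold, then any $p'$, with output distribution $q'$, satisfies

$$r(p')=\sum_a p'(a)d(a,p)-D(q'\|q)\le K=r(p).$$

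Conversely, the one-sided derivative of $r$ at $p$ towards the point mass at $a$ is $d(a,p)-r(p)$, possibly $+\infty$. At a maximizer these derivatives are nonpositive. Their $p$-average is zero, so they vanish on the support of $p$. ∎

## III. Necessary and Sufficient Conditions for Non-nested Optimization

### A. The Main Theorem, with & without Transmission Cost

**Definition III.1** (Non-nested optimization). The problem is *non-nested* if

$$V_t(b_{t-1})=\sum_{i=t}^n C_i(b_{i-1})\quad\text{for all } t \text{ and all } b_{t-1},\dots,b_{n-1}. \tag{7}$$

This is the identity of [1, Corollary III.1], required for all values of its free variables. It is also the one described in words after [1, Definition III.1]. The formula displayed in that definition instead conditions every summand on $B_{t-1}$, so it reads $V_t=G_t^\pi$ with $\pi$ unspecified. Identity (7) implies this averaged form for every $\pi$. The sufficient conditions below therefore apply to both forms.

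The conditions of [1] ask for constants $\overline V_0,\dots,\overline V_n$ and a Markov $\pi$ such that, with $\overline V_{n+1}=0$,

$$d_t\big(a,b,\pi_t(\cdot|b)\big)+\overline V_{t+1}\le\overline V_t\quad\text{for all } a,b,\ \text{ with equality if }\pi_t(a|b)>0. \tag{8}$$

The inequality is misprinted in the opposite direction in [1]. The direction in (8) is that of [5, Theorem I.1], from which the conditions come.

**Theorem III.1** (Conditions for non-nested optimization).

*(a) A finite alphabet UMCO problem is non-nested if and only if $V_1,\dots,V_n$ are constant. Moreover, the following are equivalent.*

1. *The problem is non-nested and $C_0$ is constant.*
2. *$C_0,\dots,C_n$ are constant.*
3. *$V_0,\dots,V_n$ are constant.*
4. *Some constants $\overline V_t$ and some Markov $\pi$ satisfy (8) for $t=0,\dots,n$.*

*In that case $V_t=\overline V_t=\sum_{i=t}^nC_i$, and $\pi^*$ is optimal.*

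*(b) Suppose that the alphabets, channel and cost are time-invariant. The following are equivalent.*

1. *$V_n$ is constant.*
2. *Some constant $\overline V_n$ and some $\pi_n$ satisfy (8) for $t=n$.*
3. *There is a number $C$ such that $V_t(b)=(n-t+1)C$ for all $t$ and $b$.*

*In that case the problem is non-nested, and $C=\max_p r_0(b,p)$ for every $b$. The optimum is attained by a time-invariant Markov input, whose output transition probabilities are also time-invariant.*

*Proof.* (a) If $C_{t+1},\dots,C_n$ are constant, the two bounds in (5) coincide. Hence

$$V_t(b)=C_t(b)+\sum_{i>t}C_i, \tag{9}$$

and $\pi^*$ attains this value. In particular, $V_t$ is then constant exactly when $C_t$ is. The hypothesis is empty for $t=n$, so backward induction gives, for every $k$,

$$V_k,\dots,V_n\text{ are constant}\iff C_k,\dots,C_n\text{ are constant}. \tag{10}$$

If $C_1,\dots,C_n$ are constant, then (9) is (7). Conversely, the left side of (7) at $t=0$ does not involve $b_0,\dots,b_{n-1}$, so (7) forces $C_1,\dots,C_n$ to be constant. Now (10) with $k=1$ gives the first assertion, and with $k=0$ it gives the equivalence of 1, 2 and 3.

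By Lemma II.2, condition (8) says that, for every $b$, the distribution $\pi_t(\cdot|b)$ is a maximizer and $C_t(b)=\overline V_t-\overline V_{t+1}$. So 4 is equivalent to 2, with $\overline V_t=\sum_{i\ge t}C_i$.

(b) Every $C_t$ now equals the function $C_n=V_n$. Thus 1 and 2 are equivalent by Lemma II.2. If 1 holds, part (a), with $\pi^*$ chosen independently of time, gives 3 and the final assertions. Taking $t=n$ in 3 gives 1. ∎

**Remark III.1** (The initial time). If the initial state has only one possible value, $C_0$ is automatically constant, and part (a) is the equivalence stated in [1]. In general the condition on $C_0$ cannot be omitted. A first channel use with state-dependent capacity, followed by memoryless uses, satisfies (7) with a nonconstant $V_0$. The converse argument in [1] likewise addresses only $V_1,\dots,V_n$.

### B. Converses for the Weaker Identities

Neither the averaged identity nor (2) forces constant value functions.

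**Remark III.2** (A counterexample). Take $s=0$, inputs $\{0,1\}$ and outputs $\{0,1,e\}$. In states $0$ and $1$, let the output equal the input. In state $e$, let it always be $e$. The single-use capacities are $C(0)=C(1)=1$ and $C(e)=0$, and $C(B_i)$ never changes along a trajectory. By (5),

$$V_t(b)=G_t^\pi(b)=(n-t+1)C(b)\quad\text{for every }\pi.$$

Both identities displayed in [1, Definition III.1] hold, yet no $V_t$ is constant.

The same bound gives the correct converses. For a time-invariant channel, call a set of states *closed* if no input leads out of it with positive probability.

**Theorem III.2** (Converses for the weaker identities).

*(a) The identity $V_t=G_t^\pi$ holds for all $t$ and all Markov $\pi$ if and only if $\sum_yP_t(y|b,a)V_{t+1}(y)$ is independent of $a$, for all $t<n$ and all $b$.*

*(b) Suppose that the problem is time-invariant and that any two nonempty closed sets intersect. If, for one horizon $n\ge1$, we have $V_0(b)=(n+1)C_0(b)$ for every $b$, then $C_0$ is constant. Theorem III.1(b) then applies at every horizon.*

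The proof is in the Appendix. This result is not used elsewhere in the paper.

## IV. The BSSC with & without Feedback

Write $\bar x=1-x$, and let $H(x)$ denote binary entropy. The BSSC has binary alphabets and parameters $\alpha,\beta\in[0,1]$. Its output equals its input with probability $\alpha$ when $A_i=B_{i-1}$, and with probability $\beta$ otherwise. The cost constraint of [1] is

$$\frac1{n+1}\sum_{i=0}^n\mathbf P(A_i=B_{i-1})\le\kappa,\qquad\kappa\in[0,1], \tag{11}$$

and $\kappa=1$ means no constraint.

If $\alpha+\beta=1$, the output law does not depend on the input and no information is transmitted. Assume from now on that $\Delta=\alpha+\beta-1\ne0$, and set

$$\mu=\frac{H(\alpha)-H(\beta)}{\Delta},\qquad\lambda=\frac1{1+2^\mu},\qquad\nu=\frac{\lambda-\bar\beta}{\Delta},$$

$$f(p)=H(\alpha p+\bar\beta\bar p)-pH(\alpha)-\bar pH(\beta).$$

### A. Capacity with Feedback, with & without Transmission Cost

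**Theorem IV.1** (Feedback capacity; [1, Theorems IV.1 and IV.2]). *For every $n$ and every initial state, the maximum of directed information under (11) is $(n+1)f(p^*)$, where $p^*=\min(\kappa,\nu)$. It is attained by the time-invariant Markov input $\pi(b|b)=p^*$, whose output repeats its previous value with probability $\alpha p^*+\bar\beta(1-p^*)$. Without a cost constraint,*

$$C^{FB}_{A^n\to B^n}=(n+1)\big[H(\lambda)-\nu H(\alpha)-\bar\nu H(\beta)\big]. \tag{12}$$

*Proof.* In either state, an input that equals the state with probability $p$ has mutual information $f(p)$ and cost $p$. The function $f$ is strictly concave, and

$$f'(p)=\Delta\big[H'(\alpha p+\bar\beta\bar p)-\mu\big].$$

The number $\mu$ is the slope of the chord of $H$ between $\bar\beta$ and $\alpha$, and $\lambda$ is the unique solution of $H'(\lambda)=\mu$. By the mean value theorem, $\lambda$ lies strictly between $\bar\beta$ and $\alpha$. So $0<\nu<1$, and $\nu$ maximizes $f$. Both states have capacity $f(\nu)$, and Theorem III.1(b) with $s=0$ gives (12).

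Under (11), inequality (6) and Jensen's inequality bound directed information by $(n+1)f(p)$, where $p\le\kappa$ is the left side of (11). This is at most $(n+1)f(p^*)$, which the stated input attains. ∎

### B. Capacity without Feedback

**Lemma IV.1** (An invariant cone). *For $j=1,2$, suppose that $\xi_j>\eta_j\ge0$, $\xi_j\eta_j\le1$ and $\xi_j+\eta_j>2$. Define $L_j>1$ by $L_j+1/L_j=\xi_j+\eta_j$, and let $L=L_1L_2$. Then*

$$T(u,v)=(\xi_2u-\eta_1v,\ \xi_1u-\eta_2v)$$

*maps the cone $\mathcal K=\{(u,v):u\le Lv,\ v\le Lu\}\subset[0,\infty)^2$ into itself.*

*Proof.* The pairs $(\xi_j,\eta_j)$ and $(L_j,1/L_j)$ have the same sum, and the first has no larger product. Hence $\xi_j=L_j+\delta_j$ and $\eta_j=1/L_j-\delta_j$ with $\delta_j\ge0$. For $\{j,k\}=\{1,2\}$, it follows that

$$\frac{\xi_j}L+\eta_jL\ \le\ \frac{L_j}L+\frac L{L_j}\ =\ \xi_k+\eta_k\ \le\ L_jL+\frac1{L_jL}\ \le\ \xi_jL+\frac{\eta_j}L. \tag{13}$$

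Write $(u',v')=T(u,v)$. At the generators $(1,1/L)$ and $(1/L,1)$ of $\mathcal K$, the linear form $Lv'-u'$ takes the values

$$\Big(\xi_1L+\frac{\eta_1}L\Big)-(\xi_2+\eta_2)\qquad\text{and}\qquad(\xi_1+\eta_1)-\Big(\frac{\xi_2}L+\eta_2L\Big).$$

Both are nonnegative by (13). Exchanging the indices gives $Lu'-v'\ge0$. ∎

**Theorem IV.2** (Feedback does not increase capacity; [7]). *For every $n$ and every known initial state, with no cost constraint, the maximum of $I(A^n;B^n)$ over inputs without feedback equals (12).*

*Proof.* Without feedback, mutual information equals directed information, so (12) is an upper bound. Complementing the inputs replaces $(\alpha,\beta)$ by $(\bar\beta,\bar\alpha)$, so we may assume $\Delta>0$.

Let $q(b|b)=\lambda$ and $q(\bar b|b)=\bar\lambda$. It suffices to find an input whose output is the Markov chain with kernel $q$. Indeed, Lemma II.2 and $0<\nu<1$ then give

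$$I(A^n;B^n)=\sum_{i=0}^n\mathbf E\,D\big(P(\cdot|B_{i-1},A_i)\,\|\,q(\cdot|B_{i-1})\big)=(n+1)f(\nu).$$

*Inversion.* For each initial state $b$, define real weights $p_b(w)$ on binary words by $p_b(\emptyset)=1$ and

$$\sum_aP(y|b,a)\,p_b(aw)=q(y|b)\,p_y(w),\qquad y=0,1. \tag{14}$$

The solution of these linear equations is

$$\begin{aligned}\Delta\,p_a(aw)&=\beta\lambda\,p_a(w)-\bar\beta\bar\lambda\,p_{\bar a}(w),\\ \Delta\,p_{\bar a}(aw)&=\alpha\bar\lambda\,p_a(w)-\bar\alpha\lambda\,p_{\bar a}(w).\end{aligned} \tag{15}$$

By (14), the first output has weight $q(y|b)$ and leaves the weights $p_y$ on the remaining inputs. By induction on the length, the channel therefore maps $p_b$ to the law of the chain $q$ started at $b$. Summing over outputs shows that the weights of the words of each length add up to one. It remains to show that they are nonnegative.

*Positivity.* The identric mean $m$ of an interval $[x,z]$, with $0\le x<z$, is defined by

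$$\log m=\frac1{z-x}\int_x^z\log\tau\,d\tau.$$

Averaging the logarithm of $xz\le\tau(x+z-\tau)\le(x+z)^2/4$ over the interval gives

$$\sqrt{xz}\le m<\frac{x+z}2, \tag{16}$$

where the first inequality is trivial if $x=0$.

Let $m_1$ and $m_2$ be the identric means of $[\bar\beta,\alpha]$ and $[\bar\alpha,\beta]$. Both intervals have length $\Delta$, so

$$\log\frac{\bar\lambda}\lambda=\mu=\frac1\Delta\int_{\bar\beta}^{\alpha}\log\frac{1-\tau}\tau\,d\tau=\log\frac{m_2}{m_1}.$$

Thus $\lambda m_2=\bar\lambda m_1$. Put

$$(\xi_1,\eta_1)=\frac{(\alpha,\bar\beta)}{m_1},\qquad(\xi_2,\eta_2)=\frac{(\beta,\bar\alpha)}{m_2}.$$

By (16), these numbers satisfy the hypotheses of Lemma IV.1, and (15) becomes

$$\big(p_a(aw),\,p_{\bar a}(aw)\big)=\frac{\lambda m_2}\Delta\,T\big(p_a(w),\,p_{\bar a}(w)\big).$$

The cone $\mathcal K$ contains $(1,1)$ and is symmetric in its two coordinates. By induction, $(p_0(w),p_1(w))\in\mathcal K$ for every word $w$, so all the weights are nonnegative. ∎

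### C. Special Cases

Theorem IV.3 of [1] makes two further claims about inputs without feedback. Neither holds in general.

**1) First order Markov inputs.** Take $\alpha=1$ and $\beta=1/2$, so that $\nu=3/5$. The input proposed in [1] has $\mathbf P(A_0=B_{-1})=3/5$ and then repeats its previous letter with probability $2/3$.

Start from $B_{-1}=0$; the other case is symmetric. The event $B_0=1$ has probability $1/5$ and forces $A_0=1$. Given this event, $A_1=B_0$ with probability $2/3\ne\nu$. The term $i=1$ of directed information is therefore less than $f(\nu)$, and by (6) no term exceeds $f(\nu)$. This input misses (12) for every $n\ge1$.

**2) Small transmission cost.** Suppose that $\epsilon=\min(\alpha,\bar\alpha,\beta,\bar\beta)>0$ and $n\ge1$. Without feedback, $\mathbf P(A_i=B_{i-1})\ge\epsilon$ for $i\ge1$, as one sees by conditioning on $(A^n,B^{i-2})$. For $0<\kappa<\epsilon/2$, no input without feedback satisfies (11), whereas the feedback capacity is positive by Theorem IV.1. So Theorem IV.2 does not extend to all cost constraints.

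## V. Conclusions

For finite alphabet UMCO channels, the value functions are all constant exactly when the single-use capacities are. This follows from the two-sided bound (5), and it gives the single letter theorem of [1], with its converse corrected, with and without Lagrangian cost. For the BSSC without cost, the existence of an input that attains the feedback capacity without feedback reduces to the mean inequalities (16).

## Appendix: Proof of Theorem III.2

(a) By the definition of $G_t^\pi$, for $t<n$,

$$G_t^\pi(b)=C_t(b)+\sum_a\pi_t(a|b)\sum_yP_t(y|b,a)\,G_{t+1}^\pi(y).$$

If $G^\pi=V$ for every $\pi$, taking point masses for $\pi_t(\cdot|b)$ gives the stated condition.

Conversely, assume the condition and start from $G_n^\pi=C_n=V_n$. If $G_{t+1}^\pi=V_{t+1}$ for all $\pi$, the display shows that $G_t^\pi$ does not depend on $\pi$. It then equals $V_t$ by (5).

(b) Let $m$ and $M$ be the minimum and maximum of $C_0$. At any maximizer of $r_0(b,\cdot)$, Lemma II.2 makes all the divergences finite. Its output distribution therefore gives positive probability to every state that some input can reach from $b$ in one step.

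If $C_0(b)=m$, then $(n+1)m=V_0(b)\ge G_0^{\pi^*}(b)$. This forces $C_0(B_0)=m$ almost surely under $\pi^*$, so the set $\{C_0=m\}$ is closed.

If $C_0(b)=M$, take an optimal $\pi$ in (4). Each of its $n+1$ rewards is at most $M$, so each equals $M$ almost surely. Hence $\pi_0(\cdot|b)$ is a maximizer and $C_0(B_0)=M$ almost surely, so $\{C_0=M\}$ is closed too.

The two sets intersect, which gives $m=M$. ∎
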